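\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cE}{\mathcal{E}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}\newcommand{\cN}{\mathcal{N}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
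\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\op}{\mathrm{op}}\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\title{Learning Hierarchical Polynomials of Multiple\\ Quadratic Features: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic problem in deep learning theory is to explain how gradient descent finds nonlinear features. \citet{fu} proved that a three-layer network, trained layer by layer, learns a degree-$p$ polynomial of $r$ quadratic features in dimension $d$ from $\tO(d^4)$ samples, and that the learned features transfer to other link functions. We give a short, self-contained proof of their theorem, for the same network, algorithm and assumptions. Recovery of the features follows from one integration by parts on the sphere, and the size of the learned representation is controlled by Parseval's identity. The shorter argument also gives
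\begin{itemize}
\item an error floor of $r^{p+1}/\sqrt d$ in place of $r^{p+2}/d^{1/6}$;
\item vanishing error at inner width $\tO(d^4)$ in place of $\tO(d^6r^{p+1})$.
\end{itemize}
\end{abstract}

\section{Introduction}

Hierarchical polynomials are a standard test of what depth contributes to learning. If $\bp:\RR^d\to\RR^r$ is quadratic and $g^\star$ has degree $p$, then $f^\star=g^\star\circ\bp$ has degree $2p$, and a rotation-invariant kernel method needs about $d^{2p}$ samples to fit it \citep{ghorbani}. A learner that first finds $\bp$ is left with a problem in only $r$ dimensions. \citet{fu} showed that a three-layer network behaves in this way. After one gradient step on the middle layer, all $r$ features can be read off linearly, and the outer layer can then fit any degree-$p$ polynomial of them.

Their proof is long. It develops a multivariate normal approximation in Wasserstein distance, extends it to non-Gaussian test directions by splitting matrices along their spectra, expands the learned representation in a double Gegenbauer series, and truncates many error terms one at a time. It is natural to ask:
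\begin{center}
\emph{Is there a \textbf{direct reason} why one gradient step recovers all the quadratic features?}
\end{center}

\subsection{Main Contributions}

We give such a reason, and derive the whole theorem from it and from classical inequalities. No lemma of \citet{fu} is used.

\begin{itemize}
\item \textbf{A Short Analysis of Feature Learning.} The gradient step acts as the projection onto quadratic spherical harmonics (Lemma~\ref{lem:proj}), and Green's identity computes this projection (Lemma~\ref{lem:stein}). The error in the second step is controlled by the inequality $\|\bA\bA_j\|_\Fr\le\|\bA\|_\Fr\|\bA_j\|_\op$, where $\bA_j$ is a feature matrix and $\bA$ is a test matrix. This asks nothing of the spectrum of $\bA$, so all test directions are handled together.

\item \textbf{A Sharper Guarantee.} Theorem~\ref{thm:main} contains the theorem of \citet{fu}, including general inner activations, the high-probability statement and transfer learning. It lowers both the error floor and the inner width needed to reach it.
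\end{itemize}

\subsection{Related Works}

\paragraph{Learning Linear Features.} \citet{damian} learn multi-index polynomials with one gradient step followed by ridge regression, assuming that the expected Hessian of the link is non-degenerate. The product form of the outer weights in Appendix~\ref{app:outer}, a function of the bias times a polynomial of the random direction, comes from their work and is also used by \citet{fu}.

\paragraph{Learning Nonlinear Features.} \citet{nichani} treat one quadratic feature by an approximate Stein's lemma, which they prove through a Wasserstein bound. \citet{wang} obtain such a lemma with error $d^{-1/2}$ by expanding into monomials; they consider Gaussian inputs and one feature that is a sum of independent terms. The closest work is \citet{fu}. We keep its outline (reconstruct the features, construct outer weights, bound a Rademacher complexity) and its reconstruction matrix $\bB^\star$, and we replace the proof of each step. Later papers study other hierarchical targets on Gaussian inputs, using gradient descent \citep{dandi} or spectral estimators \citep{tabanelli,wortsman}. We know of no other proof of the theorem of \citet{fu}.

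\paragraph{Stein's Method for Eigenfunctions.} It is known that eigenfunctions are nearly Gaussian when the inner products of their gradients are nearly constant. See \citet{meckesa,meckesb} for manifolds, including quadratic harmonics on the sphere, and \citet{nourdin} for Wiener chaos. Lemma~\ref{lem:stein} uses the integration by parts behind this principle, but applies it against a test function that may be far from Gaussian.

\section{Preliminaries}

\subsection{Notations}

Throughout, $d\ge3$, the points $\bx,\by$ are uniform on $\mathbb S^{d-1}(\sqrt d)$, and $\bz\sim\cN(0,\bI_r)$. They are independent of each other and of all other randomness. We write $\|\cdot\|_{L^q}$ for norms of functions on the sphere, and $\|G\|_\gamma=(\EE\, G(\bz)^2)^{1/2}$. Implicit constants depend only on $p$ and on the constants in our hypotheses.

Fix any constant $C\ge2$ and put $\iota=C\log(dn_1n_2m_1m_2)$, where $n_1,n_2$ are the sample sizes and $m_1,m_2$ the widths. The symbols $\tO$ and $\widetilde\Omega$ hide powers of $\iota$. As in \citet{fu}, \emph{with high probability} means with probability at least $1-\poly(d,n_1,n_2,m_1,m_2)e^{-\iota}$.

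For a random variable $X$ and a deterministic $M>0$, we write $X\prec M$, or $X=O_\prec(M)$, if there is a constant $c$ such that
\[
(\EE|X|^q)^{1/q}\le q^cM\qquad\text{for all }q\ge\iota .
\]
The expectation is over all randomness. This is a moment version of the stochastic domination of \citet{eky}. Such bounds can be added, multiplied and averaged without any independence, and they imply that $|X|=\tO(M)$ with high probability (Appendix~\ref{app:moments}).

\subsection{Problem Setup}

The setting is that of \citet{fu}.

\paragraph{Data and target function} The target is $f^\star=g^\star\circ\bp$, where $\bp=(p_1,\dots,p_r)$ and $p_k(\bx)=\bx^\top\bA_k\bx$, with $\bA_k$ symmetric without loss of generality. The independent datasets $\cD_1=\{\bx_1,\dots,\bx_{n_1}\}$ and $\cD_2$ consist of $n_1$ and $n_2$ i.i.d.\ uniform points. The first is labelled by $f^\star$. The second is labelled by $g\circ\bp$, where $g$ is a fixed polynomial of degree at most $p$ with $\|g\|_\gamma\lesssim1$. The choice $g=g^\star$ is the original task, and any other choice is transfer learning.

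\begin{assumption}[Features]\label{as:features}
$\EE\, p_k(\bx)=0$, $\EE[p_j(\bx)p_k(\bx)]=\delta_{jk}$ and $\|\bA_k\|_\op\le\kappa_1/\sqrt d$ for all $j,k$, where $\kappa_1=\poly(\log d)$.
\end{assumption}

\begin{assumption}[Link function]\label{as:link}
The polynomial $g^\star$ has constant degree $p$ and $\|g^\star\|_\gamma=\Theta(1)$. The matrix $\bH=\EE\,\nabla^2g^\star(\bz)$ satisfies $\lambda_{\min}(\bH)\gtrsim1/\sqrt r$.
\end{assumption}

\begin{assumption}[Low-degree components]\label{as:low}
$\EE f^\star(\bx)=0$ and $\|\cP_2f^\star\|_{L^2}\le\kappa_2/\sqrt d$, where $\cP_\ell$ is the projection onto spherical harmonics of degree $\ell$, and $\kappa_2\ge1$.
\end{assumption}

\citet{fu} take $\kappa_2=\poly(r,\log d)$. The normalization $\kappa_2\ge1$ is implicit there, since their proof absorbs $\|\cP_{>2}f^\star\|_{L^2}$ into $\kappa_2$.

\paragraph{Three-layer neural network} For $\theta=(\ba,\bW,\bb,\bV)$, let
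\[
f(\bx;\theta)=\frac1{m_1}\big\langle\ba,\sigma_1\big(\bW\bh^{(0)}(\bx)+\bb\big)\big\rangle,\qquad \bh^{(0)}(\bx)=\sigma_2(\bV\bx)\in\RR^{m_2}.
\]
The rows $\bv_1,\dots,\bv_{m_2}$ of $\bV$ are i.i.d.\ uniform on the sphere and are never trained. The width $m_1$ is even. For $j\le m_1/2$, we independently draw a uniform sign $a_j^{(0)}$ and a row $\bw_j^{(0)}\sim\cN(0,\epsilon\bI_{m_2})$ of $\bW^{(0)}$. The other $m_1/2$ neurons repeat these rows with the opposite signs $-a_j^{(0)}$, and $\bb^{(0)}=0$. Hence $f(\cdot;\theta^{(0)})=0$.

\begin{assumption}[Activations]\label{as:act}
$\sigma_1(t)=t^2$ for $|t|<1$, and $\sigma_1(t)=2|t|-1$ otherwise. The inner activation has a Gegenbauer expansion $\sigma_2=\sum_{\ell\ge2}c_\ell Q_\ell$ with $|c_2|=\Theta(1)$. It satisfies $|\sigma_2|\le C_\sigma$ on $[-d,d]$ and $\EE\,\sigma_2(\langle\bx,\by\rangle)^k\lesssim d^{-k}$ for $k=2,4$.
\end{assumption}

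\paragraph{Training algorithm} Let $\hat\cL^{(1)}$ and $\hat\cL^{(2)}$ be the mean squared errors on $\cD_1$ and $\cD_2$.
\begin{enumerate}
\item Set $\bW^{(1)}=\bW^{(0)}-\eta_1[\nabla_\bW\hat\cL^{(1)}(\theta^{(0)})+\lambda_1\bW^{(0)}]$.
\item Redraw the biases $b_j$ independently from $\mathrm{Unif}[-3,3]$.
\item Starting from $\ba^{(0)}$, take $T-1$ steps $\ba\leftarrow\ba-\eta_2[\nabla_\ba\hat\cL^{(2)}+\lambda_2\ba]$. Output the resulting parameters $\hat\theta$.
\end{enumerate}

\subsection{Technical Background: Four Facts about the Sphere}

The following facts are classical; see \citet{atkinson} for spherical harmonics.

\paragraph{Parseval's identity} The spherical harmonics of degree $\ell$ form a space of dimension $B_\ell$, which is nondecreasing in $\ell$ and is $\Theta(d^\ell)$ for fixed $\ell$. We use the same letter for a kernel $k$ and for the operator $ku(\bx)=\EE_\by[k(\bx,\by)u(\by)]$. The projection $\cP_\ell$ has kernel $B_\ell Q_\ell(\langle\bx,\by\rangle)$, where $Q_\ell$ is the Gegenbauer polynomial with $Q_\ell(d)=1$. A bounded kernel that depends only on $\langle\bx,\by\rangle$ acts on harmonics of degree $\ell$ as a scalar $\mu_\ell(k)$, and
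\begin{equation}\label{eq:parseval}
\sum_\ell B_\ell\,\mu_\ell(k)^2=\EE\, k(\bx,\by)^2,\qquad\text{so}\qquad|\mu_\ell(k)|\le\big(\EE\, k(\bx,\by)^2/B_\ell\big)^{1/2}.
\end{equation}

\paragraph{Laplace's integral} For $|t|\le1$ we have $Q_\ell(dt)=\EE\,(t+\mathrm i\sqrt{1-t^2}\,U)^\ell$, where $U$ is a coordinate of a uniform unit vector in $\RR^{d-1}$ \citep[Eq.~18.10.4]{dlmf}. The number in parentheses has squared modulus at most $\min(1,t^2+U^2)$. Therefore
\begin{equation}\label{eq:laplace}
|Q_\ell(dt)|\le t^2+\frac1{d-1}\qquad\text{for all }\ell\ge2 .
\end{equation}

\paragraph{Green's identity} The harmonics of degree two are the functions $Y(\bx)=\bx^\top\bA\bx$ with $\bA$ symmetric and traceless. They have tangential gradient $\nabla_{\mathbb S}Y=2\bA\bx-2Y\bx/d$. On the sphere of radius $\sqrt d$ they satisfy $-\Delta_{\mathbb S}Y=2Y$, so for smooth $u$,
\begin{equation}\label{eq:green}
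\EE[Yu]=\tfrac12\,\EE\langle\nabla_{\mathbb S}Y,\nabla_{\mathbb S}u\rangle .
\end{equation}
Also $\EE Y^2=\frac{2d}{d+2}\|\bA\|_\Fr^2$. It follows that $\Var(\bx^\top\bM\bx)\le2\|\bM\|_\Fr^2$ for every matrix $\bM$.

\paragraph{Hypercontractivity} A polynomial $u$ of degree at most $k$ satisfies $\|u\|_{L^q}\le(q-1)^{k/2}\|u\|_{L^2}$ for $q\ge2$, on the sphere \citep{beckner} and under a Gaussian measure \citep{janson}. So for a possibly random polynomial $u$ of bounded degree, evaluated at an independent point,
\begin{equation}\label{eq:hyper}
\|u\|_{L^2}\prec M\quad\Longrightarrow\quad u(\bx)\prec M ,
\end{equation}
and likewise for Gaussian inputs.

\section{Main Results}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:features}--\ref{as:act} hold, and let $n_1,m_2=\widetilde\Omega(d^4)$ and $T>n_2$. There are hyper-parameters $(\epsilon,\eta_1,\eta_2,\lambda_1,\lambda_2)$ with the following property. For $g=g^\star$, and for any other polynomial $g$ of degree at most $p$ with $\|g\|_\gamma\lesssim1$, with high probability over the initialization and the data,
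\[
\EE_\bx\big|f(\bx;\hat\theta)-g(\bp(\bx))\big|=\tO(\cE),\qquad\text{where}\quad
\cE=\sqrt{\frac{r^p\kappa_2^{2p}}{\min(m_1,n_2)}}+\frac{r^{p+1}}{\sqrt d}.
\]
\end{theorem}

The proof is completed in Appendix~\ref{app:gen}.

\paragraph{Comparison with the original statement} Under the same hypotheses, and for polynomial $T$, Theorem~1 of \citet{fu} bounds the same error by
\[
\tO\Bigg(\sqrt{\frac{r^p\kappa_2^{2p}}{\min(m_1,n_2)}}+\sqrt{\frac{d^6r^{p+1}}{m_2}}+\sqrt{\frac{d^2r^{p+1}}{n_1}}+\frac{r^{p+2}}{d^{1/6}}\Bigg).
\]
The sum in parentheses is at least $\cE$, so Theorem~\ref{thm:main} implies their result.

\paragraph{Feature learning error} The quantities $n_1$ and $m_2$ do not appear in $\cE$. Once both reach $d^4$, the sampling errors in the recovered features are dominated by the error that comes from the features not being exactly Gaussian.

\section{Proof Roadmap of Theorem~\ref{thm:main}}\label{sec:roadmap}

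The case $\cE>1$ needs no training and is settled in Appendix~\ref{app:gen}. For the two propositions below we may therefore assume that $r^{p+1}\le\sqrt d$. We write $\Lambda=r^{p/2}\kappa_2^p$.

\subsection{Stage 1: Recovering the Features}

We rescale the inner activation so that it acts as the identity on quadratic harmonics. Define
\begin{align*}
S(\bx,\by)&=\frac{B_2}{c_2}\,\sigma_2(\langle\bx,\by\rangle), &
\phi(\bx)&=m_2^{-1/2}\big(S(\bv_j,\bx)\big)_{j\le m_2},\\
\hat K(\bx,\by)&=\langle\phi(\bx),\phi(\by)\rangle, &
K(\bx,\by)&=\EE_\bV\hat K(\bx,\by),\qquad R=\hat K-K.
\end{align*}
For a scalar or vector-valued function $u$, let
\[
\cT u(\bx)=\frac1{n_1}\sum_{i=1}^{n_1}u(\bx_i)\hat K(\bx_i,\bx),\qquad\text{and put}\quad\bh=\cT(f^\star\phi).
\]

Take $\epsilon=(2\iota m_2C_\sigma^2)^{-1}$ and $\lambda_1=1/\eta_1$. Given $\bV$ and the input, each initial pre-activation is a centered Gaussian with variance at most $1/(2\iota)$. With probability at least $1-2n_1m_1e^{-\iota}$, all pre-activations on $\cD_1$ thus lie in $[-1,1]$, where $\sigma_1'(t)=2t$. On this event the first step gives
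\begin{equation}\label{eq:step}
\bw_j^{(1)}=\frac{4\eta_1a_j^{(0)}}{m_1n_1}\sum_{i=1}^{n_1}f^\star(\bx_i)\,\langle\bw_j^{(0)},\bh^{(0)}(\bx_i)\rangle\,\bh^{(0)}(\bx_i).
\end{equation}
From now on we take \eqref{eq:step} as the definition of $\bW^{(1)}$, which does not affect any high-probability statement. Put $\bw_j=\sign(c_2)\,a_j^{(0)}\bw_j^{(0)}/\sqrt\epsilon$. These vectors are standard Gaussian, and those with $j\le m_1/2$ are independent. Since $\bh^{(0)}=(c_2\sqrt{m_2}/B_2)\phi$, the network in the second stage is
\begin{equation}\label{eq:model}
f(\bx;\theta)=\frac1{m_1}\sum_{j=1}^{m_1}a_j\,\sigma_1\Big(\frac{\langle\bw_j,\bh(\bx)\rangle}{\tau}+b_j\Big),
\qquad\frac1\tau=\frac{4\eta_1\sqrt\epsilon}{m_1}\Big(\frac{|c_2|\sqrt{m_2}}{B_2}\Big)^3 .
\end{equation}
Choosing $\eta_1$ amounts to choosing $\tau>0$. We need two properties of the representation $\bh$.

\begin{proposition}[Learned representation]\label{prop:inner}
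Suppose $n_1,m_2=\widetilde\Omega(d^4)$ and $r^{p+1}\le\sqrt d$. Let $\bw\sim\cN(0,\bI_{m_2})$ be independent of $(\bV,\cD_1)$. Set $\bP=m_2^{-1/2}[\bp(\bv_1),\dots,\bp(\bv_{m_2})]$ and $\bB^\star=\bH^{-1}\bP$. Then
\begin{enumerate}
\item[(a)] $\langle\bw,\bh(\bx)\rangle\prec\kappa_2$;
\item[(b)] $\|\bB^\star\bh(\bx)-\bp(\bx)\|_2\prec r^{(p+3)/2}/\sqrt d$ and $\|\bB^\star\|_\op\prec\sqrt r$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:inner} and rests on two lemmas.

\paragraph{Projecting a function of the features} The first lemma says that $\cP_2$ keeps the linear Hermite component of a link function and little else.

\begin{lemma}[Approximate Stein's lemma]\label{lem:stein}
Under Assumption~\ref{as:features}, every polynomial $G$ on $\RR^r$ of degree at most a constant $k$ satisfies
\begin{align}
\big|\EE\, G(\bp(\bx))-\EE\, G(\bz)\big|&=\tO(r^{k/2}/\sqrt d)\,\|G\|_\gamma,\label{eq:stein0}\\
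\big\|\cP_2(G\circ\bp)-\langle\EE\nabla G(\bz),\bp\rangle\big\|_{L^2}&=\tO(r^{k/2}/\sqrt d)\,\|G\|_\gamma.\label{eq:stein1}
\end{align}
\end{lemma}

\paragraph{The gradient step is a projection} The second lemma says that $\cT$ acts as $\cP_2$, up to the finite-width term $R$.

\begin{lemma}\label{lem:proj}
Suppose $n_1,m_2=\widetilde\Omega(d^4)$. Let $u$ be a real function on the sphere, which may depend on $\bV$ and $\bw$, with $u(\bx)\prec M$. Then
\[
\cT u(\bx)=\cP_2u(\bx)+Ru(\bx)+O_\prec(M/d),\qquad\text{and}\qquad\cT u(\bx)\prec M.
\]
\end{lemma}

Since $\bP\phi\approx\bp$, the two lemmas give
\[
\bP\bh=\cT(f^\star\,\bP\phi)\approx\cP_2(f^\star\bp)\approx\bH\bp ,
\]
which explains part (b). Part (a) comes from Lemma~\ref{lem:proj} with $u=f^\star\langle\bw,\phi\rangle$.

\subsection{Stage 2: Fitting the Link Function}

Part (a) lets us scale the pre-activations into a fixed interval. On that interval, weighted averages over the bias turn $\sigma_1$ into any monomial. This allows the model \eqref{eq:model} to express $g(\bB^\star\bh)$, which is close to $g(\bp)$ by part (b).

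\begin{proposition}[Outer weights]\label{prop:outer}
Under the hypotheses of Proposition~\ref{prop:inner}, there is a deterministic $\tau\ge\kappa_2$, not depending on $g$, with the following property. With high probability there is $\ba^\star\in\RR^{m_1}$ such that $\theta^\star=(\ba^\star,\bW^{(1)},\bb,\bV)$ satisfies
\[
\hat\cL^{(2)}(\theta^\star)=\tO(\cE^2)\qquad\text{and}\qquad\|\ba^\star\|_2^2=\tO(m_1\Lambda^2).
\]
\end{proposition}

The proof is in Appendix~\ref{app:outer}. The second stage of training is ridge regression, so Theorem~\ref{thm:main} then follows from the convergence rate of gradient descent and the contraction principle.

\section{Conclusions and Discussions}

\paragraph{Comparison with the proof of \citet{fu}} The table lists what has been replaced.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.17\linewidth}p{0.42\linewidth}p{0.31\linewidth}}
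\hline
Step & \citet{fu} & This paper\\
\hline
Feature recovery & Multivariate Wasserstein bound, clipping, spectral splitting of test matrices, three cases & Green's identity \eqref{eq:green}\\
Size of $\bh$ & Product formula for Gegenbauer polynomials and a double series & Bounds \eqref{eq:parseval} and \eqref{eq:laplace}\\
Concentration & Two decompositions, with each term estimated separately & Lemma~\ref{lem:proj} and one moment inequality\\
Monomials & Five explicit constructions & One cutoff identity, \eqref{eq:bias}\\
Generalization & Truncated loss and a tail estimate & Homogeneity of $|\cdot|$\\
\hline
\end{tabular}
\end{center}

\paragraph{Future works} We have not optimized the power of $r$ in the error floor, which comes mostly from the crude Lemma~\ref{lem:growth}. Our argument also does not lower the sample size $d^4$. That size is what keeps the sampling noise in Proposition~\ref{prop:inner}(a), of order $d^2/\sqrt{n_1}$, bounded. We leave open the question of \citet{fu} whether several gradient steps can reach $d^2$ in this model.

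\appendix

\section{Technical Background}

\subsection{Moment Bounds}\label{app:moments}

We use the following rules without comment.
\begin{itemize}
\item If $X\prec M$ and $X'\prec M'$, then $X+X'\prec M+M'$ and $XX'\prec MM'$, by the inequalities of Minkowski and Cauchy--Schwarz.
\item If $X\prec M$, then $\EE[X\mid\cF]\prec M$ and $\EE[X^2\mid\cF]^{1/2}\prec M$ for any $\sigma$-field $\cF$, by Jensen's inequality. For example, $u(\bx)\prec M$ implies $\|u\|_{L^2}\prec M$.
\item If at most $e^\iota$ variables satisfy $X_i\prec M$ with a common constant $c$, then $\max_i|X_i|\prec M$, because $\EE\max_i|X_i|^q\le\sum_i\EE|X_i|^q$. For example, $\|\bp(\bx)\|_\infty\prec1$ by \eqref{eq:hyper}, since $r\le B_2\le d^2$.
\item If $X\prec M$, then $\Pr[|X|>eq^cM]\le e^{-q}$ for all $q\ge\iota$, by Markov's inequality.
\end{itemize}

All sampling errors are bounded with the next lemma.

\begin{lemma}[Averaging]\label{lem:avg}
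Let $n\le e^\iota$, and let $\xi_1,\dots,\xi_n$ be random vectors in a Euclidean space that are i.i.d.\ given a $\sigma$-field $\cF$. If $\|\xi_1\|\prec M$ and $\EE[\|\xi_1\|^2\mid\cF]^{1/2}\prec N$, then
\[
\Big\|\frac1n\sum_{i=1}^n\xi_i-\EE[\xi_1\mid\cF]\Big\|\prec\frac N{\sqrt n}+\frac Mn .
\]
In particular, the left side is always $O_\prec(M/\sqrt n)$.
\end{lemma}

\begin{proof}
Rosenthal's inequality, in the form of \citet[Theorem~4.1]{pinelis}, states that independent centered vectors $\zeta_i$ in a Hilbert space satisfy, for $q\ge2$ and with an absolute constant,
\[
\Big(\EE\Big\|\sum_i\zeta_i\Big\|^q\Big)^{1/q}\lesssim\sqrt q\,\Big(\sum_i\EE\|\zeta_i\|^2\Big)^{1/2}+q\,\Big(\sum_i\EE\|\zeta_i\|^q\Big)^{1/q}.
\]
Apply it given $\cF$ to $\zeta_i=\xi_i-\EE[\xi_i\mid\cF]$, take the $L^q$ norm of both sides, and use $n^{1/q}\le e$ for $q\ge\iota$.
\end{proof}

\subsection{Polynomials of Gaussian Variables}

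We recall two standard facts about Hermite polynomials \citep{janson}. First, a polynomial of degree at most $k$ has an orthogonal decomposition $G=\sum_{l=0}^kG_l$ with
\begin{equation}\label{eq:ou}
G_0=\EE\, G(\bz),\qquad l\,G_l=\sum_i\big(z_i\partial_iG_l-\partial_i^2G_l\big),\qquad\sum_i\|\partial_iG\|_\gamma^2\le k\|G\|_\gamma^2 .
\end{equation}
Second, let $\He_k$ be the $k$-th Hermite tensor and let $\bw$ be standard Gaussian. For a symmetric $k$-tensor $\bT$ and a vector $y$,
\begin{equation}\label{eq:hermite}
\EE\langle\bT,\He_k(\bw)\rangle^2=k!\,\|\bT\|_\Fr^2,\qquad
\EE\big[\langle\bT,\He_k(\bw)\rangle\langle\bw,y\rangle^k\big]=k!\,\langle\bT,y^{\otimes k}\rangle .
\end{equation}

\begin{lemma}[Growth]\label{lem:growth}
If $G$ is a polynomial on $\RR^r$ of degree at most a constant $k$, then for $0\le j\le k$ and all $z\in\RR^r$,
\[
\|\nabla^jG(z)\|_\Fr\lesssim r^{(k-j)/2}\,(1+\|z\|_\infty)^{k}\,\|G\|_\gamma .
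\]
\end{lemma}

\begin{proof}
There are $O(r^k)$ orthonormal Hermite polynomials of degree at most $k$, and each is $O((1+\|z\|_\infty)^k)$. Cauchy--Schwarz gives the case $j=0$. For $j\ge1$, apply this case to each entry of $\nabla^jG$, which has degree at most $k-j$, and sum the squares using the inequality in \eqref{eq:ou}.
\end{proof}

\section{Analysis of the Inner Layer}\label{app:inner}

\subsection{Proof of Lemma~\ref{lem:stein}}

\begin{proof}
Let $Y(\bx)=\bx^\top\bA\bx$ be any harmonic of degree two with $\|Y\|_{L^2}=1$, so that $\|\bA\|_\Fr\le1$. Put
\[
\Gamma_j=\tfrac12\langle\nabla_{\mathbb S}Y,\nabla_{\mathbb S}p_j\rangle=2\,\bx^\top\bA\bA_j\bx-\frac2d\,Yp_j .
\]
By \eqref{eq:green}, $\EE\Gamma_j=\EE[Yp_j]$. Moreover $\Gamma_j$ is nearly constant:
\[
\sqrt{\Var\Gamma_j}\lesssim\|\bA\bA_j\|_\Fr+\frac{\|Y\|_{L^4}\|p_j\|_{L^4}}d\lesssim\|\bA_j\|_\op+\frac1d=\tO(d^{-1/2}).
\]
By \eqref{eq:green} and the chain rule, $\EE[Y\,G(\bp)]=\sum_j\EE[\Gamma_j\,\partial_jG(\bp)]$. We replace each $\Gamma_j$ by its mean and bound the covariances by Cauchy--Schwarz. With Lemma~\ref{lem:growth} and $\|\bp\|_\infty\prec1$, this gives
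\begin{equation}\label{eq:ibp}
\begin{aligned}
\Big|\EE[Y\,G(\bp)]-\sum_j\EE[Yp_j]\,\EE[\partial_jG(\bp)]\Big|
&\le\tO(d^{-1/2})\,\sqrt r\,\big(\EE\|\nabla G(\bp)\|_2^2\big)^{1/2}\\
&=\tO(r^{k/2}/\sqrt d)\,\|G\|_\gamma .
\end{aligned}
\end{equation}

To prove \eqref{eq:stein0}, fix $l\ge1$ and apply \eqref{eq:ibp} with $Y=p_i$ to the polynomial $\partial_iG_l$, whose degree is at most $k-1$. By \eqref{eq:ou},
\[
l\,|\EE\, G_l(\bp)|\le\sum_i\big|\EE[p_i\,\partial_iG_l(\bp)]-\EE[\partial_i^2G_l(\bp)]\big|
\le\tO(r^{(k-1)/2}/\sqrt d)\sum_i\|\partial_iG_l\|_\gamma .
\]
The last sum is at most $\sqrt{rk}\,\|G\|_\gamma$. Summing over $l$ gives \eqref{eq:stein0}.

To prove \eqref{eq:stein1}, note that the supremum over $Y$ of the left side of \eqref{eq:ibp} equals $\|\cP_2(G\circ\bp)-\langle\EE\nabla G(\bp),\bp\rangle\|_{L^2}$. Applying \eqref{eq:stein0} to each $\partial_jG$ and summing the squares gives
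\[
\|\EE\nabla G(\bp)-\EE\nabla G(\bz)\|_2=\tO(r^{(k-1)/2}/\sqrt d)\,\|G\|_\gamma .
\]
Since the $p_j$ are orthonormal, \eqref{eq:stein1} follows.
\end{proof}

\begin{corollary}\label{cor:stein}
For $g$ as in Theorem~\ref{thm:main} and every $k\le r$,
\[
\|g\circ\bp\|_{L^2}^2=\tO(1+r^p/\sqrt d),\qquad
\|\cP_2(f^\star p_k)-(\bH\bp)_k\|_{L^2}=\tO(r^{(p+1)/2}/\sqrt d).
\]
If $r^{p+1}\le\sqrt d$, then $f^\star(\bx)\prec1$ and $g(\bp(\bx))\prec1$.
\end{corollary}

\begin{proof}
By hypercontractivity, $\|g^2\|_\gamma$ and $\|z_kg^\star\|_\gamma$ are $O(1)$. The first bound is \eqref{eq:stein0} for $G=g^2$, and the last claim follows from it by \eqref{eq:hyper}. For the second bound, apply \eqref{eq:stein1} to $G=z_kg^\star$. Gaussian integration by parts gives $\EE\,\partial_jG(\bz)=H_{kj}+\delta_{jk}\,\EE\, g^\star(\bz)$. Finally, $\EE\, g^\star(\bz)=\tO(r^{p/2}/\sqrt d)$ by \eqref{eq:stein0}, because $\EE f^\star=0$.
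\end{proof}

\subsection{Proof of Lemma~\ref{lem:proj}}

Write $S_\bx=S(\bx,\cdot)$ and $\mu_\ell=\mu_\ell(S)$. Assumption~\ref{as:act} and \eqref{eq:parseval} give, at every point of the sphere,
\begin{equation}\label{eq:S}
\|S_\bx\|_{L^\infty}\lesssim d^2,\qquad\|S_\bx\|_{L^4}\lesssim d,\qquad\mu_0=\mu_1=0,\qquad\mu_2=1,\qquad|\mu_\ell|\lesssim d/\sqrt{B_\ell}.
\end{equation}
In particular $\|S\|_\op\lesssim1$. Since $K(\bx,\by)=\langle S_\bx,S_\by\rangle_{L^2}$, the operator $K$ is $S\circ S$ and has eigenvalues $\mu_\ell^2$.

\begin{lemma}[Kernel estimates]\label{lem:kernel}
Suppose $m_2=\widetilde\Omega(d^4)$.
\begin{enumerate}
\item[(a)] $K(\bx,\by)\prec d$ and $K(\bx,\bx)\lesssim d^2$.
\item[(b)] $R(\bx,\by)\prec1$ and $R(\bx,\bx)\prec1$.
\item[(c)] If $u$ is a fixed polynomial of bounded degree with $\|u\|_{L^2}=\tO(1)$, then
\[
\frac1{m_2}\sum_ju(\bv_j)S(\bv_j,\bx)-Su(\bx)\prec\frac1d\qquad\text{and}\qquad Ru(\bx)\prec\frac1d .
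\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $K(\bx,\by)=\sum_{\ell\ge2}\mu_\ell^2B_\ell Q_\ell(\langle\bx,\by\rangle)$, and $\sum_\ell\mu_\ell^2B_\ell\lesssim d^2$ by \eqref{eq:parseval}. So \eqref{eq:laplace} gives $|K(\bx,\by)|\lesssim\langle\bx,\by\rangle^2+d$ for every pair of points. For independent points, $\langle\bx,\by\rangle\prec\sqrt d$ by \eqref{eq:hyper}.

(b) Condition on the two points, which may coincide. Then $\hat K(\bx,\by)$ is an average of the i.i.d.\ terms $S(\bv_j,\bx)S(\bv_j,\by)$. By \eqref{eq:S}, these are $O(d^4)$ and have root mean square $O(d^2)$. Lemma~\ref{lem:avg} gives $R\prec d^2/\sqrt{m_2}+d^4/m_2=\tO(1)$.

(c) The terms $u(\bv_j)S(\bv_j,\bx)$ are $O_\prec(d^2)$. Given $\bx$, their root mean square is at most $\|u\|_{L^4}\|S_\bx\|_{L^4}=\tO(d)$. Lemma~\ref{lem:avg} bounds the deviation by $d/\sqrt{m_2}+d^2/m_2=\tO(1/d)$. The second claim is the first one applied to the polynomial $Su$.
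\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Given $(\bV,\bw,\bx)$, the terms $u(\bx_i)\hat K(\bx_i,\bx)$ are i.i.d.\ with mean $Ku(\bx)+Ru(\bx)$. They are $O_\prec(Md)$ by Lemma~\ref{lem:kernel}(a,b). Since $d/\sqrt{n_1}=\tO(1/d)$, Lemma~\ref{lem:avg} gives
\[
\cT u(\bx)=Ku(\bx)+Ru(\bx)+O_\prec(M/d).
\]
Now split by degree, writing $\cP_{\ge6}=\sum_{\ell\ge6}\cP_\ell$:
\[
Ku(\bx)=\cP_2u(\bx)+\sum_{\ell=3}^5\mu_\ell^2\,\cP_\ell u(\bx)+\langle S_\bx,S\cP_{\ge6}u\rangle_{L^2}.
\]
Recall that $\|u\|_{L^2}\prec M$. By \eqref{eq:S}, $\mu_\ell^2\lesssim1/d$ for $\ell\ge3$, so the middle sum is $O_\prec(M/d)$ by \eqref{eq:hyper}. Also $|\mu_\ell|\lesssim d^{-2}$ for $\ell\ge6$, so by Cauchy--Schwarz the last term is $O(d\cdot d^{-2}\|u\|_{L^2})=O_\prec(M/d)$. This proves the first claim. The second follows because $\cP_2u(\bx)\prec M$ by \eqref{eq:hyper}, and $Ru(\bx)=\EE_\by[R(\bx,\by)u(\by)]\prec M$ by Lemma~\ref{lem:kernel}(b).
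\end{proof}

\subsection{Proof of Proposition~\ref{prop:inner}}

\begin{proof}[Proof of (a)]
Let $u=f^\star\langle\bw,\phi\rangle$. Since $\|\phi(\bx)\|_2^2=\hat K(\bx,\bx)\prec d^2$ and $f^\star(\bx)\prec1$, we have $u(\bx)\prec d$. By Lemma~\ref{lem:proj},
\[
\langle\bw,\bh(\bx)\rangle=\cT u(\bx)=\cP_2u(\bx)+Ru(\bx)+O_\prec(1).
\]

We first bound $Ru(\bx)$. Given $(\bV,\bx)$, it is a centered Gaussian with variance $\langle\zeta,\hat K\zeta\rangle_{L^2}$, where $\zeta=f^\star R(\bx,\cdot)$. Lemma~\ref{lem:kernel}(b) gives $\|\zeta\|_{L^2}\prec1$ and
\[
\|\hat K\|_\op\le\|K\|_\op+\big(\EE_{\bx,\by}R(\bx,\by)^2\big)^{1/2}\prec1 .
\]
Hence $Ru(\bx)\prec1$.

By \eqref{eq:hyper}, it remains to show that $\|\cP_2u\|_{L^2}\prec\kappa_2$. Let $w_j$ be the coordinates of $\bw$. Then $\cP_2u=m_2^{-1/2}\sum_j\xi_j$, where the harmonics $\xi_j=w_j\,\cP_2(f^\star S_{\bv_j})$ are i.i.d.\ and centered, with $\|\xi_j\|_{L^2}\prec d^2$. Because $\mu_2=1$,
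\[
\EE\|\xi_1\|_{L^2}^2\le\EE\,\big\langle f^\star S_{\bv_1},K(f^\star S_{\bv_1})\big\rangle_{L^2}=\EE\big[f^\star(\bx)f^\star(\by)K(\bx,\by)^2\big].
\]
Apply \eqref{eq:parseval} to the kernel $K(\bx,\by)^2$, whose root mean square is $\tO(d^2)$ by Lemma~\ref{lem:kernel}(a). The function $f^\star$ is even and has mean zero, so it has no component of degree $0$, $1$ or $3$. By Assumption~\ref{as:low},
\[
\EE\|\xi_1\|_{L^2}^2\le\tO(d^2)\sum_\ell\frac{\|\cP_\ell f^\star\|_{L^2}^2}{\sqrt{B_\ell}}
=\tO\big(d\,\|\cP_2f^\star\|_{L^2}^2+\|f^\star\|_{L^2}^2\big)=\tO(\kappa_2^2).
\]
Lemma~\ref{lem:avg} now gives $\|\cP_2u\|_{L^2}\prec\kappa_2+d^2/\sqrt{m_2}=\tO(\kappa_2)$.
\end{proof}

\begin{proof}[Proof of (b)]
Since $Sp_k=p_k$, Lemma~\ref{lem:kernel}(c) gives $(\bP\phi(\bx))_k-p_k(\bx)\prec1/d$. Therefore
\begin{align*}
(\bP\bh(\bx))_k&=\cT(f^\star p_k)(\bx)+O_\prec(1/d)&&\text{by the second claim of Lemma~\ref{lem:proj}}\\
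&=\cP_2(f^\star p_k)(\bx)+O_\prec(1/d)&&\text{by its first claim and Lemma~\ref{lem:kernel}(c)}\\
&=(\bH\bp(\bx))_k+O_\prec(r^{(p+1)/2}/\sqrt d)&&\text{by Corollary~\ref{cor:stein} and \eqref{eq:hyper}.}
\end{align*}
There are $r$ coordinates and $\|\bH^{-1}\|_\op\lesssim\sqrt r$, which gives the first bound.

The matrix $\bP\bP^\top$ is the average of the i.i.d.\ matrices $\bp(\bv_j)\bp(\bv_j)^\top$, which have mean $\bI_r$ and Frobenius norm $O_\prec(r)$. By Lemma~\ref{lem:avg}, $\|\bP\bP^\top-\bI_r\|_\Fr\prec r/\sqrt{m_2}=\tO(1)$. So $\|\bP\|_\op\prec1$ and $\|\bB^\star\|_\op\prec\sqrt r$.
\end{proof}

\section{Analysis of the Outer Layer}\label{app:outer}

\begin{proof}[Proof of Proposition~\ref{prop:outer}]
By Proposition~\ref{prop:inner}(a) and Markov's inequality with $q=4\iota$, there is a $\tau$ with $\kappa_2\le\tau=\tO(\kappa_2)$ such that $Z=\langle\bw,\bh(\bx)\rangle/\tau$ satisfies
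\begin{equation}\label{eq:tau}
Z\prec1\qquad\text{and}\qquad\Pr[\,|Z|>1/2\,]\le e^{-4\iota}.
\end{equation}

\emph{Weights on the bias.} For $0\le k\le p$, fix a smooth function $\chi_k$, supported in $(-1,1)$, that equals $t^k$ on $[-\frac12,\frac12]$. Put $\nu_k(b)=-3\chi_k'''(1-b)$, a bounded function supported in $(0,2)$. Let $b\sim\mathrm{Unif}[-3,3]$. The activation $\sigma_1$ is $C^1$ with $\sigma_1''=2\cdot\mathbf 1_{(-1,1)}$, so two integrations by parts give
\begin{equation}\label{eq:bias}
\rho_k(t):=\EE_b[\nu_k(b)\,\sigma_1(t+b)]=-\int_{-1-t}^{1-t}\chi_k'(1-b)\,\mathrm db=\chi_k(t)-\chi_k(t+2).
\end{equation}
Thus $\rho_k$ is bounded, and $\rho_k(t)=t^k$ for $|t|\le1/2$.

\emph{Weights on the direction.} Write $g(\tau\bB^\star y)=\sum_{k=0}^p\langle\bT_k,y^{\otimes k}\rangle$ with symmetric tensors $\bT_k$, which depend only on $\bV$. By Lemma~\ref{lem:growth} at $z=0$ and Proposition~\ref{prop:inner}(b),
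\[
\|\bT_k\|_\Fr\le(\tau\|\bB^\star\|_\op)^k\,\|\nabla^kg(0)\|_\Fr\prec(\kappa_2\sqrt r)^k\,r^{(p-k)/2}\le\Lambda .
\]
Put $\psi_k(\bw)=\langle\bT_k,\He_k(\bw)\rangle/k!$. By \eqref{eq:hermite} and \eqref{eq:hyper},
\begin{equation}\label{eq:psi}
\psi_k(\bw)\prec\Lambda\qquad\text{and}\qquad\sum_k\EE_\bw[\psi_k(\bw)Z^k]=g(\bB^\star\bh(\bx)).
\end{equation}
Define $a_j^\star=2\sum_k\psi_k(\bw_j)\nu_k(b_j)$ for $j\le m_1/2$, and $a_j^\star=0$ otherwise. Then $\|\ba^\star\|_2^2\prec m_1\Lambda^2$.

\emph{The error at a fresh point.} We pass from $f(\bx;\theta^\star)$ to $g(\bp(\bx))$ in three steps. First, given $(\bV,\cD_1,\bx)$, the output \eqref{eq:model} is an average of $m_1/2$ i.i.d.\ terms, each $O_\prec(\Lambda)$. By Lemma~\ref{lem:avg}, \eqref{eq:bias} and \eqref{eq:psi},
\[
f(\bx;\theta^\star)=g(\bB^\star\bh(\bx))+\EE_\bw D+O_\prec(\Lambda/\sqrt{m_1}),\qquad D=\sum_k\psi_k(\bw)\big(\rho_k(Z)-Z^k\big).
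\]

Second, $D\prec\Lambda$, and $D=0$ unless $|Z|>1/2$. Cauchy--Schwarz and \eqref{eq:tau} give $\EE|D|=\tO(\Lambda)e^{-2\iota}$. By Markov's inequality, with probability at least $1-e^{-\iota}$ we have $|\EE_\bw D|\le\tO(\Lambda)e^{-\iota}=\tO(\Lambda/\sqrt{m_1})$.

Third, $r^{(p+3)/2}\le r^{p+1}\le\sqrt d$. By Proposition~\ref{prop:inner}(b), the norm $\|\cdot\|_\infty$ is therefore $O_\prec(1)$ on the whole segment from $\bp(\bx)$ to $\bB^\star\bh(\bx)$. The mean value theorem and Lemma~\ref{lem:growth} give
\[
g(\bB^\star\bh(\bx))-g(\bp(\bx))\prec r^{(p-1)/2}\cdot\frac{r^{(p+3)/2}}{\sqrt d}=\frac{r^{p+1}}{\sqrt d}.
\]

Altogether, $|f(\bx;\theta^\star)-g(\bp(\bx))|=\tO(\cE)$ with high probability. Since $\cD_2$ is independent of $\theta^\star$, a union bound over its points finishes the proof.
\end{proof}

\section{Optimization and Generalization}\label{app:gen}

We use two standard results. First, if a convex function $J$ has an $L$-Lipschitz gradient and a minimizer $\alpha^\circ$, then $k$ gradient steps of size $1/L$ from $\alpha_0$ give \citep[Theorem~3.1]{beck}
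\begin{equation}\label{eq:gd}
J(\alpha_k)\le J(\alpha^\circ)+\frac{L\|\alpha_0-\alpha^\circ\|_2^2}{2k}.
\end{equation}
Second, let $\xi_1,\dots,\xi_n$ be i.i.d.\ vectors and let $s_1,\dots,s_n$ be independent uniform signs. Symmetrization and the contraction principle \citep[Lemma~6.3 and Theorem~4.12]{lt} give, for $q\ge1$,
\begin{equation}\label{eq:contraction}
\EE\sup_{\|\beta\|_2\le1}\bigg|\frac1n\sum_i|\langle\beta,\xi_i\rangle|-\EE|\langle\beta,\xi_1\rangle|\bigg|^q\le4^q\,\EE\Big\|\frac1n\sum_is_i\xi_i\Big\|_2^q .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\cE>1$, take $\epsilon$ as in Section~\ref{sec:roadmap} and $\eta_1=\eta_2=\lambda_1=\lambda_2=0$. The initial pre-activations are $O_\prec(1)$, so $\EE_\bx|f(\bx;\hat\theta)|\prec1$. Corollary~\ref{cor:stein} gives $\|g\circ\bp\|_{L^2}=\tO(\cE)$, and the claim follows.

Now let $\cE\le1$, so that $r^{p+1}\le\sqrt d$. Choose $\epsilon,\eta_1,\lambda_1$ as in Section~\ref{sec:roadmap}, with $\tau$ from Proposition~\ref{prop:outer}. Write the model \eqref{eq:model} as $\langle\alpha,\Psi(\bx)\rangle$, where
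\[
\alpha=\frac{\ba}{\sqrt{m_1}},\qquad\Psi(\bx)=\frac1{\sqrt{m_1}}\Big(\sigma_1\big(\langle\bw_j,\bh(\bx)\rangle/\tau+b_j\big)\Big)_{j\le m_1}.
\]
By \eqref{eq:tau}, $\|\Psi(\bx)\|_2\prec1$.

\emph{Optimization.} Let $\lambda=\cE^2/\Lambda^2\le1$ and $J(\alpha)=\hat\cL^{(2)}+\lambda\|\alpha\|_2^2$. The Hessian of $J$ has norm at most $2\max_{\bx'\in\cD_2}\|\Psi(\bx')\|_2^2+2$. With high probability this is below a deterministic $L=\tO(1)$. Set $\eta_2=m_1/L$ and $\lambda_2=2\lambda/m_1$. The second stage is then gradient descent on $J$ with step $1/L$, started from a unit vector.

By Proposition~\ref{prop:outer}, with high probability the minimizer satisfies $J(\alpha^\circ)\le J(\ba^\star/\sqrt{m_1})=\tO(\cE^2)$, and hence $\|\alpha^\circ\|_2=\tO(\Lambda)$. Since $T-1\ge n_2$ and $\Lambda^2/n_2\le\cE^2$, \eqref{eq:gd} shows that the last iterate $\hat\alpha$ also has $J(\hat\alpha)=\tO(\cE^2)$. Thus
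\begin{equation}\label{eq:trained}
\hat\cL^{(2)}(\hat\theta)=\tO(\cE^2)\qquad\text{and}\qquad\|\hat\alpha\|_2=\tO(\Lambda).
\end{equation}

\emph{Generalization.} Append the label to the features by setting $\xi(\bx)=(\Psi(\bx),g(\bp(\bx)))$. By Corollary~\ref{cor:stein}, $\|\xi(\bx)\|_2\prec1$. Let $\Xi$ be the supremum in \eqref{eq:contraction} for the vectors $\xi(\bx')$, $\bx'\in\cD_2$, which are i.i.d.\ given all randomness other than $\cD_2$. Applying \eqref{eq:contraction} conditionally, and then Lemma~\ref{lem:avg}, gives $\Xi\prec1/\sqrt{n_2}$.

The residual $f(\bx;\hat\theta)-g(\bp(\bx))$ equals $\langle\beta,\xi(\bx)\rangle$ for $\beta=(\hat\alpha,-1)$. By homogeneity in $\beta$, Cauchy--Schwarz and \eqref{eq:trained}, with high probability,
\[
\EE_\bx\big|f(\bx;\hat\theta)-g(\bp(\bx))\big|\le\hat\cL^{(2)}(\hat\theta)^{1/2}+\|\beta\|_2\,\Xi=\tO\Big(\cE+\frac\Lambda{\sqrt{n_2}}\Big)=\tO(\cE).
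\]
None of the hyper-parameters depends on $g$, so this covers both the original target and transfer learning.
\end{proof}

\end{document}
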